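\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Denoising data with unknown non-Gaussian noise\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
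\maketitle

\begin{abstract}
We consider noisy observations $Y=X+Z$ in $\R^n$, where the law of $X$ satisfies a lower-mass condition with exponent $d$. For isotropic Gaussian noise of level $\sigma$, Fefferman, Gangopadhyay, Lassas, Marty and Narayanan obtained a denoising error of order $\sigma^{1/2}$ by a convex relaxation of exponential cost. We remove the Gaussian assumption and reduce both the error and the cost. The noise coordinates may have arbitrary unknown laws that depend on the signal, provided they are conditionally independent and centered, and their variances are known or can be estimated without bias. Our algorithm runs in time polynomial in $n$ and $\sigma^{-d}$. Its error is of the optimal order $\sigma\sqrt{\log(1/\sigma)}$ for bounded or Gaussian noise, and is $\sigma$ times a power of $\log(1/\sigma)$ for all noise with exponential tails, in every ambient dimension. For arbitrary dependent noise with $q$ bounded directional moments, we show that the minimax error is of order $\sigma^{q/(q+d)}$.
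\end{abstract}

\section{Introduction}

Images and other high-dimensional measurements often depend on only a few parameters, so that the clean signals fill out a set of small intrinsic dimension. \emph{Manifold denoising} uses a collection of noisy signals to learn enough about this set to clean a further one. Guarantees at large noise are usually proved for Gaussian errors. A detector, however, produces counting, quantization and readout errors whose distribution changes from pixel to pixel, depends on the signal, and is seldom known.

Let $X$ have law $\mu_0$, with support $\MM_0$ in the unit ball of $\R^n$, and suppose that the \emph{lower-mass condition}
\begin{equation}\label{eq:mass}
 \mu_0(B(x,r))\ge a r^d\qquad(x\in\MM_0,\ 0<r\le2)
\end{equation}
holds with known $d\in\mathbb Z_+$ and $a>0$. Fefferman, Gangopadhyay, Lassas, Marty and Narayanan \cite[Theorem~6.1]{FGLMN} assume \eqref{eq:mass} and observe $Y=X+Z$ with $Z\sim\NN(0,\sigma^2I_n)$ independent of $X$. After principal component analysis (PCA), they project $Y$ onto an estimate of the convex hull of the support. Their error bound is the sum of a PCA bias, a statistical term of order $\sigma^{1/2}\log^{1/4}(1/a)$, and a tolerance $\epsilon$. Their sample bound contains a factor at least $\exp(c\sigma^2\epsilon^{-4})$, and the algorithm enumerates a net of size exponential in the reduced dimension. The convex hull is read off from the precise shape of the Gaussian tail.

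Our method uses only the first two moments of each noise coordinate. It learns a test for whether two noisy signals have nearby clean versions, and averages the samples that pass this test against the target. There are three stages.
\begin{enumerate}
\item \textbf{Reduction to bounded noise.} PCA splits the coordinates into a short list of influential ones, on which the noise can be truncated, and a remainder, whose projected noise is nearly Gaussian.
\item \textbf{Learning separating directions.} We build a set of linear functionals that detects every large difference of two clean signals, halving the detected scale in each round. A round uses half of the coordinates to discard distant pairs and the other half to estimate a polynomial. The gradients of this polynomial at noisy differences are the new functionals.
\item \textbf{Averaging.} We return the mean of the samples that the functionals do not separate from the target.
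\end{enumerate}

The main contribution is Theorem~\ref{thm:main}. It covers unknown, non-Gaussian, heteroscedastic and signal-dependent noise, with polynomial sample size and running time. For fixed $d$ and $a$, it replaces the exponent $1/2$ of $\sigma$ in \cite{FGLMN} by $1$, up to logarithms, for all such noise with exponential tails. Theorem~\ref{thm:dep} dispenses with independence and with variance information, at the price of an exhaustive search. Theorem~\ref{thm:lower} gives matching lower bounds in the small-noise limit, as asked for in \cite[Section~8]{FGLMN}. In Section~\ref{sec:cryo} we apply the main theorem to the Cryo-Electron Microscopy model of \cite{FGLMN} with electron-counting noise.

Denoising should be distinguished from reconstruction of the whole support, which is studied in \cite{GPVW,FILN} for Gaussian noise and in \cite{CGL} for unknown noise with independent components. Reconstruction in these models has logarithmic rates. The algorithmic results closest to ours concern mixtures. Gatmiry, Kelner and Lee \cite{GKL} learn Gaussian convolutions of measures with small covering number in quasi-polynomial time. Sum-of-squares methods \cite{HL,KSS,DHPT} apply to every sub-Gaussian law, but they need quasi-polynomial time to locate $k$ clusters to accuracy $\sqrt{\log k}$ in units of the noise. Liu and Li \cite{LL} introduced implicit projection of moment tensors to cluster well separated translates of a fixed distribution in polynomial time. Diakonikolas and Kane \cite{DK} extended this technique, and Tuan and Hiep \cite{TH} recently obtained polynomial-time density estimation for all finite mixtures of Gaussians with a common spherical covariance. These three algorithms correct high-order moments using the law of the noise, and \cite{TH} also splits a Gaussian observation into independent views. Neither operation is available here. To our knowledge, no earlier polynomial-time denoiser comes within a polylogarithmic factor of the noise level under our assumptions.

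We borrow several ideas. Testing differences of samples, and compressing a tensor one factor at a time, come from \cite{LL,DK}; the compression is also familiar from matrix product states \cite{Cramer,Oseledets}. The passage from coarse to fine scales appears in \cite{LL,GKL}. Independence between groups of coordinates is exploited in \cite{CR,BR}, and the last step is a form of non-local means \cite{BCM}. The proof of Theorem~\ref{thm:dep} adapts the resilience argument of Steinhardt, Charikar and Valiant \cite{SCV}. What is new in the main proof is a filter that localizes the sample while preserving a positive semidefinite moment structure under unknown noise, together with the extraction of directions from a polynomial that is affine in each coordinate.

\subsection{Preliminaries}

The letters $c,C,C_0,C_1$ and the $O$-notation refer to absolute constants. Balls are closed, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Subscripts denote coordinates and superscripts number samples. Running times count real arithmetic operations, elementary functions and draws of random signs and Gaussians; a symmetric eigendecomposition has cubic cost.

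An observation is generated from a hidden state $\omega$. The state determines the clean point $X=x(\omega)\in\MM_0$, and may also contain nuisance variables that affect the noise. We observe $Y=X+Z$ and a vector $V\in\R^n$ of variance estimates. We assume that, for every state,
\begin{equation}\label{eq:N1}
\begin{gathered}
 (Z_1,V_1),\dots,(Z_n,V_n)\ \text{are independent given }\omega,\\
 \E[Z_j\mid\omega]=0,\qquad \E[V_j\mid\omega]=\E[Z_j^2\mid\omega].
\end{gathered}
\end{equation}
If the variances are known, as in \cite{FGLMN}, we take them as $V_j$. For Poisson noise, $V_j$ is an affine function of $Y_j$. If $Y$ is the mean of two independent exposures $Y'$ and $Y''$, then $V_j=(Y'_j-Y''_j)^2/4$ works whatever their laws.

The training observations are i.i.d., and their clean points have law $\mu_0$. The \emph{target} is an independent observation whose state is arbitrary and fixed. We write $x$ for its clean point. Given a failure probability $\beta\in(0,1)$ and a level $\theta\in(0,1]$, put
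\[
 w=a\theta^d,\qquad L=\log\frac{e}{w\beta},\qquad T_j=Z_j^2+|V_j|.
\]
We call $\theta$ an \emph{effective noise level} if, for every state and every $j$,
\begin{equation}\label{eq:N2}
 \E\bigl[T_j^2\,\one\{T_j>\theta^2\}\mid\omega\bigr]\le\theta^4e^{-C_0L}.
\end{equation}
The constant $C_0$ is fixed in the proof of Theorem~\ref{thm:main}. Condition \eqref{eq:N2} does not involve $n$. It implies $\E[T_j\mid\omega]\le2\theta^2$ and $\E[T_j^2\mid\omega]\le2\theta^4$.

\medskip
\noindent\textbf{Preview of the Main Result.} The precise statement is in Section~\ref{sec:main}.

\medskip
\noindent\textbf{Main Theorem} (informal). Assume \eqref{eq:mass} and \eqref{eq:N1}, and let $\theta$ be an effective noise level. An algorithm that knows only $d,a,\theta,\beta$, and runs in time polynomial in $n$ and $1/(a\theta^d\beta)$, returns $\hat X$ such that, with probability at least $1-\beta$,
\[
 \|\hat X-x\|\le\underbrace{3\theta}_{\text{PCA bias}}+\underbrace{C\theta\sqrt{\log\frac e{a\theta^d\beta}}}_{\text{averaging error}}.
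\]
For the Gaussian model of \cite{FGLMN}, the same bound holds with $\theta=\sigma$.

\begin{table}[H]
\centering\small
\caption{Principal notation.}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d,\ a$ & Exponent and constant in the lower-mass condition\\
$\theta,\ w$ & Noise level, and lower bound for the mass of a ball of that radius\\
$Q,\ D,\ H$ & PCA basis, its dimension, and the influential coordinates\\
$m,\ \Lambda$ & Dimension and logarithmic size parameter of a bounded model\\
$W=\Delta+\xi$ & Difference of two observations, with its clean and noise parts\\
$R,\ U$ & Current scale and current set of directions\\
$G,\ \widehat G$ & Generating polynomial of the filtered differences, and its estimate\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:algo}

Every step below draws fresh training observations. Any transformation of the observations is applied to the target as well.

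\subsection{Algorithm $\mathrm{Denoise}$}

We assume $\theta\le1/10$, since otherwise the output $0$ suffices. For a symmetric matrix $M$, let $M_+$ be its positive part. The constant $C_1$ is fixed in Section~\ref{sec:main}.

\begin{algorithm}[H]
\caption{$\mathrm{Denoise}$}
\begin{algorithmic}[1]
\STATE Let $\widehat\Sigma$ be the mean of $YY^\top-\operatorname{diag}(V)$ over $\lceil n^2e^{CL}\rceil$ observations.
\STATE Let the columns of $Q\in\R^{n\times D}$ be its orthonormal eigenvectors with eigenvalue above $2w\theta^2$. Write $Q_j\in\R^D$ for row $j$, and set $H=\{j:\|Q_j\|>e^{-C_1L}\}$.
\STATE Compute $\hat x_H$ by running $\mathrm{Average}$ on $(Y_H,V_H)$ with noise level $2\theta$.
\STATE Form $Y^\circ=\sum_{j\notin H}Y_jQ_j+\zeta$, where $\zeta\sim\NN\bigl(0,(3\theta^2I-\sum_{j\notin H}V_jQ_jQ_j^\top)_+\bigr)$.
\STATE Compute $\hat x^\circ$ by running the procedure of Lemma~\ref{lem:gauss} on $Y^\circ$ with $\sigma=\sqrt3\,\theta$.
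\RETURN $Q(Q_H^\top\hat x_H+\hat x^\circ)$
\end{algorithmic}
\end{algorithm}

Here $Q_H$ is the submatrix of rows in $H$. A block of dimension zero is skipped, and we return $0$ if $D>1/(w\theta^2)$.

\subsection{Algorithm $\mathrm{Average}$}

\begin{definition}
A \emph{bounded model} with parameters $(m,\theta,w)$, where $\theta\le1$, is a model in $\R^m$ that satisfies \eqref{eq:N1} and has the following properties. The set $\MM$ of clean points lies in the unit ball, $\p\{\|X-y\|\le\theta\}\ge w$ for every $y\in\MM$, and $|Z_j|\le\theta$ and $|V_j|\le\theta^2$ always.
\end{definition}

For such a model, put
\[
 \Lambda=1000\log\frac{em}{w\theta\beta},\qquad \gamma=10^{-5},\qquad \rho=6\theta,\qquad R_*=50\rho\sqrt\Lambda/\gamma.
\]
Thus $\Lambda\ge1000$, and each of $m,1/w,1/\theta,1/\beta$ is at most $e^{\Lambda/1000}$.

\begin{algorithm}[H]
\caption{$\mathrm{Average}$}
\begin{algorithmic}[1]
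\STATE In every observation, replace $Y_j$ by $Y_j\pm\sqrt{(\theta^2-V_j)_+}$, with independent fair signs.
\STATE Let $J\ge0$ be the least integer with $2^JR_*>2$. Set $U\gets\emptyset$.
\FOR{$i=J,J-1,\dots,1$}
\STATE $U\gets\mathrm{Refine}(U,2^iR_*)$
\ENDFOR
\STATE Draw $\lceil e^\Lambda\rceil$ observations $Y^i$. With $Y$ the target, accept $Y^i$ if $\|Y-Y^i\|_\infty\le2\rho$ and $|\ip u{Y-Y^i}|\le R_*/80$ for all $u\in U$.
\RETURN the mean of the accepted $Y^i$, or $0$ if there are none
\end{algorithmic}
\end{algorithm}

After line~1, the noise coordinates are conditionally independent and centered, are bounded by $3\theta$, and have variance exactly $\theta^2$. From now on they are the noise of the bounded model.

\subsection{Algorithm $\mathrm{Refine}(U,R)$}\label{sec:refine}

A \emph{difference} is $W=Y-Y'=\Delta+\xi$, formed from two fresh observations, with $\Delta=X-X'$. Its state is the pair of their states. Let $v$ be the known variance of $\xi_j$.

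Within $\mathrm{Refine}$ we rescale all lengths so that $R=\sqrt\Lambda$. For each difference, draw a uniformly random subset $B\subseteq\{1,\dots,m\}$. Write $W_B$ for $W$ with its coordinates outside $B$ set to zero, and define
\begin{align}
 g&=\one\Bigl\{\|W\|_\infty\le0.9\gamma\ \text{ and }\ |\ip u{W_{B^c}}|\le\tfrac{3}{320}R\ \text{ for all }u\in U\Bigr\},\label{eq:filter}\\
 A_j&=W_j\,\one\{j\in B\},\qquad S_j=\bigl(W_j^2-v\,\one\{|W_j|\le0.7\gamma\}\bigr)\one\{j\in B\}.\label{eq:features}
\end{align}

\begin{algorithm}[H]
\caption{$\mathrm{Refine}(U,R)$}
\begin{algorithmic}[1]
\STATE From samples of $(g,A,S)$, compute an estimate $\widehat G$ of the polynomial $b\mapsto\E\bigl[g\prod_j(1+b_jA_j)\bigr]$, as described in Appendix~\ref{app:compress}.
\STATE Draw $\lceil e^\Lambda\rceil$ further differences $b$.
\RETURN $U$ together with the vectors $\nabla\widehat G(b)/\|\nabla\widehat G(b)\|$ for which $\nabla\widehat G(b)\ne0$
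\end{algorithmic}
\end{algorithm}

The analysis disregards very rare distant pairs that pass the filter, so the polynomial actually approximated is \eqref{eq:G} below.

\subsection{The principal subspace}

\begin{proposition}\label{prop:pca}
Assume \eqref{eq:mass}, \eqref{eq:N1} and $\E T_j^2\le1$ for all $j$. With probability at least $1-\beta/5$,
\[
 D\le\frac1{w\theta^2}\le e^{3L},\qquad \sup_{y\in\MM_0}\|y-QQ^\top y\|\le3\theta.
\]
\end{proposition}

\begin{proof}
Let $\Sigma=\E XX^\top$ and $\lambda=w\theta^2$. Condition \eqref{eq:mass} at $r=2$ gives $a<1$, so $w\le\theta$ and $\lambda\ge e^{-3L}$. By \eqref{eq:N1}, the matrix $YY^\top-\operatorname{diag}(V)$ has mean $\Sigma$. Its expected squared Frobenius norm is at most $Cn^2$. Markov's inequality therefore gives $\|\widehat\Sigma-\Sigma\|\le\lambda$ with probability at least $1-\beta/5$.

On this event, $\Sigma$ has at least $D$ eigenvalues above $\lambda$. Its trace is at most $1$, so $D\le1/\lambda$. If $u$ is a unit vector with $Q^\top u=0$, then for $y\in\MM_0$,
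\[
 w\,(\ip uy-\theta)_+^2\le\E\ip uX^2\le3\lambda=3w\theta^2.
\]
Hence $\ip uy\le3\theta$.
\end{proof}

\section{Estimating separating directions from noisy differences}\label{sec:directions}

This section concerns a bounded model. Given its state, a difference has independent centered noise coordinates with $|\xi_j|\le\rho$. Also,
\begin{equation}\label{eq:diffmass}
 \p\{\|\Delta-\delta\|\le\rho\}\ge w^2\ge e^{-\Lambda/500}\qquad\text{for every }\delta\in\MM-\MM.
\end{equation}

\begin{definition}
A set $U$ of unit vectors \emph{detects scale $R$} if every $\delta\in\MM-\MM$ with $\|\delta\|\ge R$ satisfies
\[
 \|\delta\|_\infty\ge\gamma R/\sqrt\Lambda\qquad\text{or}\qquad|\ip u\delta|\ge R/40\ \text{ for some }u\in U.
\]
\end{definition}

Throughout the section, we fix $R\ge2R_*$ and a set $U$ that detects scale $R$, with $|U|\le e^{2\Lambda}$. We use the units of Section~\ref{sec:refine}, in which
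\[
 R=\sqrt\Lambda,\qquad\rho\le\gamma/100.
\]
Let $\mathcal T$ be the set of differences that prevent $U$ from detecting scale $R/2$:
\[
 \mathcal T=\bigl\{\delta\in\MM-\MM:\ \|\delta\|\ge R/2,\ \|\delta\|_\infty<\gamma/2,\ |\ip u\delta|<R/80\text{ for all }u\in U\bigr\}.
\]
We compare $g$ with the unobservable indicator $g_0=g\,\one\{\|\Delta\|<R\}$.

\begin{lemma}[The filter]\label{lem:filter}
We have $\p\{g\ne g_0\}\le e^{-100\Lambda}$. If the state of a difference satisfies $\|\Delta-\delta\|\le\rho$ for some $\delta\in\mathcal T$, then $\|\Delta\|<R$, and $g_0=1$ with conditional probability at least $0.999$.
\end{lemma}

\begin{proof}
Condition on the state. If $\|\Delta\|_\infty\ge\gamma$, then $g=0$. Otherwise $|W_j|\le2\gamma$ for all $j$. For a unit vector $u$, the terms $u_jW_j\one\{j\notin B\}$ are independent, and Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
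 \p\Bigl\{\bigl|\ip u{W_{B^c}}-\tfrac12\ip u\Delta\bigr|\ge\frac R{400}\Bigr\}
 \le2\exp\Bigl(-\frac{\Lambda}{8\cdot400^2\gamma^2}\Bigr)\le e^{-100\Lambda}.
\end{equation}
If also $\|\Delta\|\ge R$, some $u\in U$ has $\frac12|\ip u\Delta|\ge\frac4{320}R$. Then $g=1$ forces the event in \eqref{eq:hoeff}, which proves the first assertion.

Under the hypothesis of the second assertion, $\|\Delta\|_\infty\le0.51\gamma$ and $|\ip u\Delta|<R/80+\rho<R/40$ for all $u\in U$. Since $U$ detects scale $R$, we have $\|\Delta\|<R$. The first test in \eqref{eq:filter} always passes. The second passes unless \eqref{eq:hoeff} occurs for some $u\in U$, because $R/160+\rho/2+R/400\le3R/320$. A union bound completes the proof.
\end{proof}

The first test in \eqref{eq:filter} truncates some noise coordinates, and so changes their variances by unknown amounts. This is why \eqref{eq:features} omits the variance correction near the cutoff. The next lemma shows that the resulting error has a favorable sign.

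\begin{lemma}[Moments after filtering]\label{lem:moments}
Condition on the state, on $B$, on $W_{B^c}$ and on the event $g_0=1$. The pairs $(A_j,S_j)$ are then independent, with $|A_j|\le\gamma$ and $|S_j|\le\gamma^2$. Their conditional means satisfy
\begin{equation}\label{eq:psd}
 \bar A_j^2\le\bar S_j\le2\Delta_j^2,\qquad\text{and hence}\qquad\|\bar A\|^2\le\sum_j\bar S_j\le2\Lambda.
\end{equation}
If $\|\Delta\|_\infty\le0.8\gamma$, then $\bar A=\Delta_B$.
\end{lemma}

\begin{proof}
The conditioning restricts the coordinates in $B$ only through the separate events $|W_j|\le0.9\gamma$. This gives independence and the bounds on $A_j,S_j$. For $j\notin B$ both variables vanish. Let $j\in B$.

If $|\Delta_j|\le0.8\gamma$, the restriction on $W_j$ is vacuous. Thus $\bar A_j=\Delta_j$ and $\bar S_j\ge(\Delta_j^2+v)-v=\bar A_j^2$. If $|\Delta_j|>0.8\gamma$, then $|W_j|>0.7\gamma$, so $S_j=A_j^2$, and Jensen's inequality gives $\bar S_j\ge\bar A_j^2$.

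For the upper bound, $\bar S_j=\Delta_j^2$ when $|\Delta_j|\le0.6\gamma$. Otherwise $\bar S_j\le(|\Delta_j|+\rho)^2\le2\Delta_j^2$.
\end{proof}

Set $\bar A=\bar S=0$ when $g_0=0$. Put $h_b(y)=\prod_j(1+b_jy_j)$ and
\begin{equation}\label{eq:G}
 G(b)=\E[g_0\,h_b(A)]=\E[g_0\,h_b(\bar A)].
\end{equation}
The second equality holds by conditional independence. With $\phi(y)=\bigotimes_{j=1}^m(1,y_j)\in\R^{2^m}$, we have $G(b)=\ip{\mathbf G}{\phi(b)}$, where $\mathbf G=\E[g_0\phi(A)]$. Although $\mathbf G$ has $2^m$ entries, \eqref{eq:psd} allows us to estimate it efficiently. We prove the following in Appendix~\ref{app:compress}.

\begin{proposition}\label{prop:compress}
From at most $e^{53\Lambda}$ differences, in time $e^{O(\Lambda)}$, one can compute a representation of a vector $\widehat{\mathbf G}$ such that $\|\widehat{\mathbf G}-\mathbf G\|\le e^{-2\Lambda}$ with probability at least $1-e^{-2\Lambda}$. The gradient of $\widehat G(b)=\ip{\widehat{\mathbf G}}{\phi(b)}$ can be evaluated in time $e^{O(\Lambda)}$.
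\end{proposition}

Both that proof and the next step use a second-moment bound in which the dimension does not appear.

\begin{lemma}\label{lem:tensor}
Let $\eta_1,\dots,\eta_s$ be independent random vectors with $\|\operatorname{Cov}\eta_j\|\le1/2$. For every tensor $\mathbf F$,
\[
 \E\Bigl\langle\mathbf F,\bigotimes_j(1,\eta_j)\Bigr\rangle^2\le\|\mathbf F\|^2\exp\Bigl(2\sum_j\|\E\eta_j\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
 \E(t+\ip y{\eta_j})^2\le(1+2\|\E\eta_j\|^2)\bigl(t^2+\tfrac12\|y\|^2\bigr)+\tfrac12\|y\|^2.
\]
So the second-moment matrix of $(1,\eta_j)$ has norm at most $1+2\|\E\eta_j\|^2$. By independence, the second-moment matrix of the product is the tensor product of these matrices.
\end{proof}

A noisy difference $b$ may be almost orthogonal to its clean part. One evaluation of the gradient nevertheless gives a direction with constant correlation.

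\begin{lemma}[The gradient]\label{lem:gradient}
Fix $\widehat{\mathbf G}$ with $\|\widehat{\mathbf G}-\mathbf G\|\le e^{-2\Lambda}$, and let $\delta\in\mathcal T$. Let $b=\Delta^*+\xi^*$ be a difference whose state is fixed and satisfies $\|\Delta^*-\delta\|\le\rho$. With probability at least $1/2$, the vector $u=\nabla\widehat G(b)/\|\nabla\widehat G(b)\|$ is defined and satisfies $\ip u\delta\ge R/40$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:filter} gives $\|\delta\|,\|\Delta^*\|<\sqrt\Lambda$. Also $\|b\|_\infty\le\gamma$. Since $t-t^2\le\log(1+t)$ for $|t|\le1/2$, Lemma~\ref{lem:moments} yields
\begin{equation}\label{eq:weight}
 h_b(\bar A)\ge\exp\bigl(\ip b{\bar A}-2\gamma^2\Lambda\bigr)>0.
\end{equation}
We establish three events concerning $b$. Expectations involving $g_0$ are over an independent difference, with $b$ held fixed.

\textbf{1. The total weight is large.}
Fix a state of the independent difference with $\|\Delta-\delta\|\le\rho$. If $g_0=1$, then $\bar A=\Delta_B$. Over the randomness of $b$ and $B$, the sum $\ip b{\Delta_B}$ has independent terms. Its mean is $\frac12\ip{\Delta^*}\Delta\ge0.12\Lambda$, because $\|\delta\|^2\ge\Lambda/4$, and its variance is at most $\gamma^2\Lambda$. By Chebyshev's inequality and Lemma~\ref{lem:filter}, the event
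\[
 \{g_0=1,\ \ip b{\bar A}\ge0.11\Lambda\}
\]
fails with probability at most $0.002$. Average over these states and apply Markov's inequality. With probability at least $0.99$ over $b$, the event has probability at least $1/2$ conditional on $b$ and on $\|\Delta-\delta\|\le\rho$. Then \eqref{eq:diffmass} and \eqref{eq:weight} give
\begin{equation}\label{eq:large}
 G(b)\ge\tfrac12w^2e^{0.11\Lambda-2\gamma^2\Lambda}\ge e^{0.1\Lambda}.
\end{equation}

\textbf{2. Poorly aligned differences carry little weight.}
Let $\mathcal E=\{\ip\delta{\bar A}\le0.05\Lambda\}$. The coordinates of $b$ are independent, so on $\mathcal E$,
\[
 \E_b\,h_b(\bar A)=h_{\Delta^*}(\bar A)\le e^{\ip{\Delta^*}{\bar A}}\le e^{0.06\Lambda}.
\]
By positivity and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:small}
 \E[g_0\,h_b(\bar A)\one_{\mathcal E}]\le10e^{0.06\Lambda}.
\end{equation}

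\textbf{3. The estimated gradient is accurate.}
The derivative $\partial_j(\widehat G-G)(b)$ is the inner product of $\bigotimes_{i\ne j}(1,b_i)$ with a slice of $\widehat{\mathbf G}-\mathbf G$. Lemma~\ref{lem:tensor} gives $\E_b\|\nabla(\widehat G-G)(b)\|^2\le me^{2\Lambda}e^{-4\Lambda}\le0.01$. So with probability at least $0.99$,
\begin{equation}\label{eq:graderr}
 \|\nabla\widehat G(b)-\nabla G(b)\|\le1.
\end{equation}

Suppose that all three events hold. Let $\pi$ be the probability measure with density $g_0h_b(\bar A)/G(b)$ relative to the law of the independent difference and its subset $B$. By \eqref{eq:large} and \eqref{eq:small}, $\pi(\mathcal E)\le10e^{-40}$. Differentiating \eqref{eq:G} gives
\[
 z:=\frac{\nabla G(b)}{G(b)}=\E_\pi A',\qquad A'_j=\frac{\bar A_j}{1+b_j\bar A_j}.
\]
Here $\|A'-\bar A\|\le2\gamma^2\|\bar A\|$ and $\|\bar A\|\le\sqrt{2\Lambda}$. Consequently $\|z\|\le1.42\sqrt\Lambda$ and $\ip z\delta\ge0.049\Lambda$. By \eqref{eq:large} and \eqref{eq:graderr}, the vector $\nabla\widehat G(b)/G(b)$ is within $e^{-100}$ of $z$. Hence $\ip u\delta\ge0.048\Lambda/(1.5\sqrt\Lambda)\ge R/40$.
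\end{proof}

\begin{proposition}\label{prop:refine}
With probability at least $1-e^{-\Lambda}$, the output of $\mathrm{Refine}(U,R)$ detects scale $R/2$.
\end{proposition}

\begin{proof}
Take a maximal subset of $\mathcal T$ with pairwise distances greater than $2\rho$. By \eqref{eq:diffmass}, it has at most $w^{-2}$ points. Condition on an estimate $\widehat{\mathbf G}$ as in Proposition~\ref{prop:compress}. For each point $\delta$ of the subset, each draw of $b$ produces $u$ with $\ip u\delta\ge R/40$ with probability at least $w^2/2$. So every point of the subset receives such a vector, except with total probability
\[
 e^{-2\Lambda}+w^{-2}\exp(-w^2e^\Lambda/2)\le e^{-\Lambda}.
\]
By maximality, every $\delta'\in\mathcal T$ then has $\ip u{\delta'}\ge R/40-2\rho\ge R/80$ for some new vector $u$.
\end{proof}

\section{Correctness of the algorithm}

We first treat bounded models, in the original units, and then give three reductions to that case.

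\begin{proposition}\label{prop:average}
In a bounded model, $\mathrm{Average}$ uses $e^{O(\Lambda)}$ observations and operations. For every state of the target, its output is within $C\theta\sqrt\Lambda$ of $x$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
The empty set detects every scale greater than $2$. There are $J\le\Lambda$ rounds, so $|U|\le e^{2\Lambda}$ throughout. By Proposition~\ref{prop:refine}, the final set detects scale $R_*$ except with probability $\Lambda e^{-\Lambda}$. Fix such a set.

Let $Z$ be the noise of the target, and write $Y^i=X^i+Z^i$ for the last batch. Each of the following fails with probability at most $e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] $|\ip u{Z-Z^i}|\le R_*/160$ for all $i$ and all $u\in U$.
\item[(b)] At least $m$ indices satisfy $\|X^i-x\|\le\theta$.
\item[(c)] Every set $I$ of at least $m$ indices satisfies $\bigl\||I|^{-1}\sum_{i\in I}Z^i\bigr\|\le18\theta\sqrt\Lambda$.
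\end{enumerate}
Statement (a) follows from Hoeffding's inequality and a union bound, and (b) from the Chernoff bound. For (c), condition on the states and use a $\frac12$-net of the unit sphere with at most $5^m$ points. By Hoeffding's inequality, a given set of size $s\ge m$ fails with probability at most $5^me^{-4s\Lambda}$. There are at most $(2e^\Lambda)^s$ such sets, and $\sum_{s\ge1}(10e^{-3\Lambda})^s\le e^{-\Lambda}$.

On (a), all indices in (b) are accepted. If instead $\|X^i-x\|\ge R_*$, then either $\|X^i-x\|_\infty\ge50\rho$ or $|\ip u{X^i-x}|\ge R_*/40$ for some $u\in U$. In both cases $Y^i$ is rejected. The output is therefore within $R_*+18\theta\sqrt\Lambda$ of $x$, by (c). The total failure probability is at most $(\Lambda+3)e^{-\Lambda}\le\beta$.
\end{proof}

\begin{lemma}[Gaussian noise]\label{lem:gauss}
Suppose the clean points lie in the unit ball of $\R^D$, and every ball of radius $\sigma\le1/3$ about a clean point has mass at least $w$. Suppose the noise has law $\NN(0,\sigma^2I_D)$ in every state. Put $\Lambda'=\log(eD/(w\sigma\beta))$. There is a procedure with $e^{O(\Lambda')}$ observations and operations whose error is at most $C\sigma\sqrt{\Lambda'}$ with probability at least $1-\beta$.
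\end{lemma}

\begin{proof}
Let $k=\lceil\sigma^{-2}\rceil$, and let $\iota y=k^{-1/2}(y,\dots,y)$ embed $\R^D$ isometrically in $\R^{Dk}$. Add to $\iota Y$ an independent Gaussian vector of covariance $\sigma^2(I-\iota\iota^\top)$. The result $\widetilde Y$ has law $\NN(\iota X,\sigma^2I)$ given the state, and $\|\iota X\|_\infty\le\sigma$. Set
\begin{gather*}
 X'_j=\sigma\sin\bigl((\iota X)_j/\sigma\bigr),\qquad Y'_j=e^{1/2}\sigma\sin(\widetilde Y_j/\sigma),\\
 V'_j=(Y'_j)^2-\tfrac12\sigma^2\bigl(1-e^2\cos(2\widetilde Y_j/\sigma)\bigr).
\end{gather*}
The Gaussian characteristic function shows that, given the state, $Y'_j$ has mean $X'_j$ and $(Y'_j)^2-V'_j$ has mean $(X'_j)^2$. Thus \eqref{eq:N1} holds. Moreover $|Y'_j-X'_j|\le3\sigma$ and $|V'_j|\le9\sigma^2$. The map $X\mapsto X'$ is $1$-Lipschitz and fixes $0$. We have obtained a bounded model with parameters $(Dk,3\sigma,w)$.

Run $\mathrm{Average}$ and clip each coordinate of its output to $[-\sigma\sin1,\sigma\sin1]$. Apply $t\mapsto\sigma\arcsin(t/\sigma)$ to each coordinate, and then apply $\iota^\top$. This composite map is $2$-Lipschitz and sends $X'$ to $X$, so Proposition~\ref{prop:average} gives the claim.
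\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Assume \eqref{eq:N1} and \eqref{eq:N2}. There are variables $(\widetilde Z_j,\widetilde V_j)$ that satisfy \eqref{eq:N1}, $|\widetilde Z_j|\le2\theta$ and $|\widetilde V_j|\le2\theta^2$, such that in every state each pair differs from $(Z_j,V_j)$ with probability at most $e^{-C_0L}$.
\end{lemma}

\begin{proof}
Condition on the state and treat the coordinates independently. By \eqref{eq:N2}, $\p\{T_j>\theta^2\}\le e^{-C_0L}$. Using auxiliary randomness, enlarge this event to an event $\mathcal A_j$ of probability exactly $e^{-C_0L}$. Again by \eqref{eq:N2}, $\E[T_j\mid\mathcal A_j]\le2\theta^2$.

Leave the pair unchanged off $\mathcal A_j$. On $\mathcal A_j$, replace $V_j$ by its conditional mean. Replace $Z_j$ by its conditional mean plus or minus its conditional standard deviation, with a fair sign. This preserves $\E Z_j$, $\E Z_j^2$ and $\E V_j$. The new values satisfy $\widetilde Z_j^2\le2\E[Z_j^2\mid\mathcal A_j]\le4\theta^2$ and $|\widetilde V_j|\le2\theta^2$.
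\end{proof}

\begin{lemma}[The remaining coordinates]\label{lem:clt}
Assume \eqref{eq:N1} and \eqref{eq:N2}, fix $Q$, and put $X^\circ=\sum_{j\notin H}X_jQ_j$. In every state, the law of $Y^\circ$ is within $CDe^{-C_1L}$ of $\NN(X^\circ,3\theta^2I_D)$ in total variation.
\end{lemma}

\begin{proof}
Condition on the state. Write $\epsilon=e^{-C_1L}$, and let all sums run over $j\notin H$. Put $\Gamma=\sum V_jQ_jQ_j^\top$. Its mean $\bar\Gamma$ is the covariance of $\sum Z_jQ_j$, and $\bar\Gamma\preceq2\theta^2I$. By independence,
\[
 \E\|\Gamma-\bar\Gamma\|_F^2\le2\theta^4\sum\|Q_j\|^4\le2\theta^4D\epsilon^2.
\]
For covariance matrices $M\succeq\theta^2I$ and $M'$, the laws $\NN(0,M)$ and $\NN(0,M')$ are within $C\theta^{-2}\|M-M'\|_F$ in total variation. This follows from Pinsker's inequality when $\|M-M'\|_F\le\theta^2/2$, and is trivial otherwise. Taking positive parts contracts the Frobenius norm. We may therefore replace $\zeta$ by an independent vector $\zeta'\sim\NN(0,3\theta^2I-\bar\Gamma)$ at a cost of $C\sqrt D\epsilon$.

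For measurable $|f|\le1$, the function $y\mapsto\E f(y+\zeta')$ has third directional derivatives bounded by $C\theta^{-3}$. Replace the $Z_j$, one at a time, by centered Gaussians with the same variances. Taylor's formula bounds the total change in expectation by $C\theta^{-3}\sum\|Q_j\|^3\E|Z_j|^3\le CD\epsilon$. After all replacements, the noise has law $\NN(0,3\theta^2I)$.
\end{proof}

\section{Main Results}\label{sec:main}

We now combine the PCA bias with the errors on the two groups of coordinates.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $\mu_0$ be supported in the unit ball of $\R^n$ and satisfy \eqref{eq:mass}. Let $\beta\in(0,1)$, $\theta\in(0,1]$ and $L=\log(e/(a\theta^d\beta))$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The noise satisfies \eqref{eq:N1} and \eqref{eq:N2}, and its law is otherwise arbitrary and unknown.
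\item[(ii)] The noise has law $\NN(0,\theta^2I_n)$ in every state.
\end{enumerate}
In each case there is an algorithm that, given $d,a,\theta,\beta$, uses at most $n^2e^{CL}$ noisy observations and $n^4e^{CL}$ operations and has the following guarantee. For every state of the target, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
 \|\hat X-x\|\le C\theta\sqrt{\log\frac1a+d\log\frac1\theta+\log\frac e\beta}.
\end{equation}
\end{theorem}

\begin{proof}
If $\theta>1/10$, return $0$. Otherwise, in case (i), run $\mathrm{Denoise}$ with failure probability $\beta/5$ in both subroutines.

\textbf{1. The PCA bias.}
Condition on a matrix $Q$ for which the conclusion of Proposition~\ref{prop:pca} holds. Write $x^\circ=\sum_{j\notin H}x_jQ_j$. Since $Q^\top x=Q_H^\top x_H+x^\circ$,
\begin{equation}\label{eq:split}
 \|\hat X-x\|\le3\theta+\|\hat x_H-x_H\|+\|\hat x^\circ-x^\circ\|.
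\end{equation}
The maps $X\mapsto X_H$ and $X\mapsto X^\circ$ are linear contractions. Their images lie in the unit ball, and every ball of radius $\theta$ about an image point has mass at least $w$.

\textbf{2. The coordinates outside $H$.}
Suppose first that $Y^\circ$ had exactly Gaussian noise. Since $D\le e^{3L}$, Lemma~\ref{lem:gauss} would use $N_1\le e^{O(L)}$ observations and give $\|\hat x^\circ-x^\circ\|\le C\theta\sqrt L$, except with probability $\beta/5$. The bound on $N_1$ does not depend on $C_0$ or $C_1$. By Lemma~\ref{lem:clt}, using the actual observations and target adds at most $C(N_1+1)De^{-C_1L}$ to the failure probability. Fix $C_1$ so that this is at most $\beta/5$.

\textbf{3. The coordinates in $H$.}
As $\sum_j\|Q_j\|^2=D$, we have $|H|\le De^{2C_1L}=e^{O(L)}$. With the noise of Lemma~\ref{lem:trunc}, these coordinates form a bounded model with parameters $(|H|,2\theta,w)$. Proposition~\ref{prop:average} uses $N_2\le e^{O(L)}$ observations and gives $\|\hat x_H-x_H\|\le C\theta\sqrt L$, except with probability $\beta/5$. The bound on $N_2$ does not depend on $C_0$. The actual and truncated inputs differ with probability at most $(N_2+1)|H|e^{-C_0L}$. Fix $C_0$ so that this is at most $\beta/5$.

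The five failure probabilities sum to at most $\beta$, and \eqref{eq:split} gives \eqref{eq:main}. PCA costs $n^4e^{O(L)}$ operations, and the later steps cost $ne^{O(L)}$.

In case (ii), apply Proposition~\ref{prop:pca} with $V_j=\theta^2$. The noise in $Q^\top Y$ is exactly $\NN(0,\theta^2I_D)$. Apply Lemma~\ref{lem:gauss} to these projections and multiply the output by $Q$.
\end{proof}

\begin{corollary}\label{cor:tails}
Assume \eqref{eq:mass} and \eqref{eq:N1}. Let $\sigma\le1$ and $\ell=\log(e/(a\sigma^d\beta))$. If a condition in the left column holds for every state and coordinate, then the error in the right column is attained with probability at least $1-\beta$, using $n^2e^{C\ell}$ observations and $n^4e^{C\ell}$ operations.
\[
\begin{array}{ll}
 T_j\le\sigma^2 & C\sigma\ell^{1/2}\\[2pt]
 \E[e^{T_j/\sigma^2}\mid\omega]\le2 & C\sigma\ell\\[2pt]
 \E[e^{\sqrt{T_j}/\sigma}\mid\omega]\le2 & C\sigma\ell^{3/2}\\[2pt]
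 \E[T_j^{q/2}\mid\omega]\le\sigma^q,\ q\ge4\qquad & C\theta_q\ell^{1/2},\quad\theta_q=\bigl(\sigma^q(e/(a\beta))^{C_0}\bigr)^{1/(q+C_0d)}
\end{array}
\]
\end{corollary}

\begin{proof}
Take $\theta=\sigma$, $C\sigma\sqrt\ell$, $C\sigma\ell$ and $\theta_q$, respectively, and return $0$ if $\theta>1$. In each case $\theta\ge\sigma$, so $L\le\ell$. The left side of \eqref{eq:N2}, divided by $\theta^4$, is at most $0$, $2e^{-\theta^2/\sigma^2}$, $2e^{-\theta/\sigma}$ and $(\sigma/\theta)^q$, respectively. Each is at most $e^{-C_0L}$.
\end{proof}

\begin{remark}
The proof uses \eqref{eq:mass} only at the radius $\theta$, apart from the consequence $w\le\theta$. It also tolerates correlations of bounded range. Suppose the coordinates split into $k$ known classes, with \eqref{eq:N1} and \eqref{eq:N2} holding within each class. Denoising each class separately multiplies the error by $\sqrt k$ and the failure probability by $k$.
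\end{remark}

If running time is disregarded, a bound on directional moments is the only assumption needed on the noise. It need not be centered, its coordinates may be dependent, and $V$ is not used. The proof is in Appendix~\ref{app:dep}.

\begin{theorem}\label{thm:dep}
Assume \eqref{eq:mass}. Let $q\ge1$, and suppose $\E[|\ip uZ|^q\mid\omega]\le\sigma^q$ for every state and every unit vector $u$. Let $0<r\le1$ and $w_r=ar^d$. From
\[
 N\ge Cw_r^{-2}\bigl(n\log(e/w_r)+\log(1/\beta)\bigr)
\]
observations one can construct an estimator such that, for every state of the target, with probability at least $1-\beta$,
\[
 \|\hat X-x\|\le C\bigl(r+\sigma(w_r\beta)^{-1/q}\bigr).
\]
For $\sigma\le1$, the choice $r=\sigma^{q/(q+d)}$ gives the error $C(a\beta)^{-1/q}\sigma^{q/(q+d)}$.
\end{theorem}

Finally, the dependence on $\sigma$ is optimal in Theorem~\ref{thm:main}(ii), in the first line of Corollary~\ref{cor:tails}, and in Theorem~\ref{thm:dep} for $q\ge2$. The proof is in Appendix~\ref{app:lower}.

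\begin{theorem}\label{thm:lower}
Fix $d$, $a\le2^{-d}$ and $q\ge2$. Let $\sigma$ be sufficiently small in terms of $d$ and $q$, and let $n\ge\sigma^{-d}$. In each setting below there is a measure satisfying \eqref{eq:mass} for which every estimator incurs at least the stated error with probability at least $1/2$, where $X\sim\mu_0$. This holds even if $\mu_0$ and the noise law are known.
\begin{enumerate}
\item[(a)] The noise coordinates are i.i.d.\ $\NN(0,\sigma^2)$, or i.i.d.\ uniform on $[-\sigma,\sigma]$. The error is $c\sigma\sqrt{d\log(1/\sigma)}$.
\item[(b)] The noise is a suitable vector with independent centered coordinates and $\E|\ip uZ|^q\le\sigma^q$ for all unit $u$. The error is $c(d,q)\,\sigma^{q/(q+d)}$.
\end{enumerate}
In both settings the noise is independent of $X$.
\end{theorem}

\section{Application to Cryo-Electron Microscopy}\label{sec:cryo}

In \cite[Section~7]{FGLMN}, a clean image is obtained by rotating a compactly supported $C^1$ density by a uniform element of $SO(3)$, integrating along one axis, and integrating over pixels. It is shown there that, after normalization of the intensities, the images lie in the unit ball and their law satisfies \eqref{eq:mass} with $d=3$ and a constant $a$ determined by $SO(3)$.

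We replace the additive Gaussian noise by a counting model. Let $\kappa>0$ be a known gain, and let $b_j$ be known backgrounds with $y_j+b_j\ge0$ on $\MM_0$. Given $X$, suppose that
\[
 Y_j=\kappa P_j-b_j+\eta_j,\qquad P_j\sim\mathrm{Poisson}\bigl((X_j+b_j)/\kappa\bigr),
\]
where all the $P_j$ and $\eta_j$ are independent. The readout errors $\eta_j$ are centered and have known variances $s_j^2$, but their laws are unknown.

\begin{corollary}
Suppose that $\kappa\le\sigma\le1$, that $\kappa(y_j+b_j)\le\sigma^2$ on $\MM_0$, and that $\E[e^{|\eta_j|/\sigma}\mid X]\le2$. Then any target image can be denoised to error $C\sigma\log^{3/2}(e/(\sigma\beta))$, with probability at least $1-\beta$, in time polynomial in $1/(\sigma\beta)$ and the number of pixels.
\end{corollary}

\begin{proof}
The variables $V_j=\kappa(Y_j+b_j)+s_j^2$ satisfy \eqref{eq:N1}, and $|V_j|\le\sigma|Z_j|+C\sigma^2$. The Poisson moment generating function and the assumption on $\eta_j$ give $\E[e^{|Z_j|/(C\sigma)}\mid X]\le2$. So the third line of Corollary~\ref{cor:tails} applies with $C'\sigma$ in place of $\sigma$, for an absolute constant $C'$. If $C'\sigma>1$, return $0$.
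\end{proof}

\section{Conclusion}

Under the lower-mass condition, efficient denoising at nearly the noise level of a single coordinate requires neither Gaussian noise nor knowledge of the noise law. Conditional independence, centering, a tail bound and unbiased variance estimates suffice.

The polynomial in Theorem~\ref{thm:main} has a very large degree, and we do not propose the algorithm for practical use in its present form. Two gaps also remain between the efficient and the exhaustive estimators. For general sub-Gaussian noise, Corollary~\ref{cor:tails} gives $\sigma\ell$, whereas Theorem~\ref{thm:dep} with $q=\ell$ gives $\sigma\sqrt\ell$. Under $q$ moments, the efficient exponent has $C_0d$ in place of $d$. We do not know how far \eqref{eq:N1} can be weakened in polynomial time. The statistical query lower bounds of \cite{DKPZ}, for Gaussian mixtures with an unknown bounded covariance, suggest that some second-order information is necessary.

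\appendix

\section{Estimating the generating polynomial}\label{app:compress}

We prove Proposition~\ref{prop:compress}, in the setting of Section~\ref{sec:directions}. Set
\[
 \Psi_j=\begin{pmatrix}1&A_j\\A_j&S_j\end{pmatrix},\qquad K=\lceil e^{10\Lambda}\rceil,\qquad N'=\lceil e^{52\Lambda}\rceil,\qquad\lambda=e^{-8\Lambda}.
\]

\subsection{The procedure}

We construct matrices $F_s$ with $2^s$ rows and at most $K$ orthonormal columns, starting from $F_0=1$. For $s=1,\dots,m$, put $E_s=F_{s-1}\otimes I_2$, and let $\widehat M_s$ be the mean of
\[
 g\,E_s^\top(\Psi_1\otimes\dots\otimes\Psi_s)E_s
\]
over $N'$ fresh differences. Let the columns of $P_s$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\widehat M_s$, or all its eigenvectors if there are fewer than $K$. Set $F_s=E_sP_s$. Finally, let $\hat z$ be the mean of $g\,F_m^\top\phi(A)$ over $N'$ fresh differences, and put $\widehat{\mathbf G}=F_m\hat z$.

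Only the $P_s$ and $\hat z$ are stored. The matrix $\Theta_s=F_s^\top(\Psi_1\otimes\dots\otimes\Psi_s)F_s$ obeys the recursion $\Theta_s=P_s^\top(\Theta_{s-1}\otimes\Psi_s)P_s$, and the matrix being averaged is $g\,\Theta_{s-1}\otimes\Psi_s$. A similar recursion applies $F_m^\top$ to any product vector, in particular to $\phi(A)$ and to $\partial_j\phi(b)$. All matrices that are formed have side at most $2K$, so the cost is $e^{O(\Lambda)}$.

\subsection{Accuracy}

The procedure uses $(m+1)N'\le e^{53\Lambda}$ differences. By Lemma~\ref{lem:filter}, replacing $g$ by $g_0$ changes its output with probability at most $e^{-47\Lambda}$. We analyze it with $g_0$.

Write $\phi=\phi_{\le s}\otimes\phi_{>s}$ for the splitting after $s$ factors, and let $\bar\Psi_j$ be the conditional mean of $\Psi_j$ in Lemma~\ref{lem:moments}. By \eqref{eq:psd}, $\bar\Psi_j$ dominates the outer product of $(1,\bar A_j)$ with itself. Tensor products preserve the order of positive semidefinite matrices. Hence
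\begin{equation}\label{eq:dominate}
 \mathbf M_s:=\E\Bigl[g_0\bigotimes_{j\le s}\Psi_j\Bigr]=\E\Bigl[g_0\bigotimes_{j\le s}\bar\Psi_j\Bigr]
 \succeq\E\bigl[g_0\,\phi_{\le s}(\bar A)\phi_{\le s}(\bar A)^\top\bigr],
\end{equation}
and $\operatorname{tr}\mathbf M_s=\E[g_0\prod_{j\le s}(1+\bar S_j)]\le e^{2\Lambda}$.

Condition on the batches before step $s$. The mean of $\widehat M_s$ is $M_s=E_s^\top\mathbf M_sE_s$. Under the conditioning of Lemma~\ref{lem:moments}, apply Lemma~\ref{lem:tensor} to $\eta_j=(A_j,A_j,S_j)$, whose mean has squared norm at most $3\bar S_j$. It shows that each entry of the matrix being averaged has second moment at most $e^{12\Lambda}$. Therefore
\[
 \E\|\widehat M_s-M_s\|_F^2\le4K^2e^{12\Lambda}/N'\le16e^{-20\Lambda}.
\]
Except with probability $16me^{-4\Lambda}$, we have $\|\widehat M_s-M_s\|\le\lambda$ for every $s$. Assume this.

The matrix $M_s$ is positive semidefinite with trace at most $e^{2\Lambda}$, so its eigenvalues after the first $K$ are at most $\lambda$. The discarded eigenvalues of $\widehat M_s$ are thus at most $2\lambda$. It follows that the orthogonal projection $\Pi_s=E_sE_s^\top-F_sF_s^\top$ satisfies
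\begin{equation}\label{eq:discard}
 \|\Pi_s\mathbf M_s\Pi_s\|\le3\lambda.
\end{equation}
For a random vector $f$ and a random scalar $t$, Cauchy--Schwarz gives $\|\E[tf]\|^2\le\|\E ff^\top\|\,\E t^2$. Apply this with $f=g_0\Pi_s\phi_{\le s}(\bar A)$ and with $t$ running over the coordinates of $\phi_{>s}(\bar A)$. Since $\mathbf G=\E[g_0\phi(\bar A)]$, the bounds \eqref{eq:dominate} and \eqref{eq:discard} give
\[
 \|(\Pi_s\otimes I)\mathbf G\|^2\le3\lambda\,\E\|\phi_{>s}(\bar A)\|^2\le3e^{-6\Lambda}.
\]
The projections $\Pi_s\otimes I$ telescope to $I-F_mF_m^\top$. Hence
\[
 \|\mathbf G-F_mF_m^\top\mathbf G\|\le\sqrt3\,me^{-3\Lambda}\le\tfrac12e^{-2\Lambda}.
\]
Finally, Lemma~\ref{lem:tensor} with $\eta_j=A_j$ gives $\E\|\hat z-F_m^\top\mathbf G\|^2\le Ke^{4\Lambda}/N'$, conditional on $F_m$. So $\|\hat z-F_m^\top\mathbf G\|\le\frac12e^{-2\Lambda}$ except with probability $e^{-30\Lambda}$. The three failure probabilities sum to less than $e^{-2\Lambda}$. \qed

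\section{Dependent noise}\label{app:dep}

We prove Theorem~\ref{thm:dep}, writing $w=w_r$. We use the following form of the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL}. Let $\epsilon,\eta\in(0,1/2)$, and draw $M\ge C\epsilon^{-1}(n\log(1/\epsilon)+\log(1/\eta))$ i.i.d.\ points in $\R^n$. With probability at least $1-\eta$, every half-space of probability at most $\epsilon$ contains at most $2\epsilon M$ of them.

Put $t=\sigma(64/(w\beta))^{1/q}$, $\tau=r+t$ and $M=\lceil wN/2\rceil$. In every state, $\p\{\ip uZ>t\}\le w\beta/64$ for each unit vector $u$. Call $z\in\R^n$ a \emph{candidate} if there is a set $I_z$ of $M$ indices such that
\[
 \#\{i\in I_z:\ip u{Y^i-z}>\tau\}\le wM/32\qquad\text{for every unit vector }u.
\]
Let $\mathcal C$ be a maximal set of candidates with pairwise distances greater than $2\tau$. The estimator $\hat X$ is a point of $\mathcal C$ nearest to the target $Y$, or $0$ if $\mathcal C$ is empty.

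\textbf{1. The list is short.}
For distinct $z,z'\in\mathcal C$, let $u=(z'-z)/\|z'-z\|$. Every $y$ satisfies $\ip u{y-z}>\tau$ or $\ip{-u}{y-z'}>\tau$. So $|I_z\cap I_{z'}|\le wM/16$. If $\mathcal C$ contained $k=\lceil4/w\rceil\le5/w$ points, inclusion--exclusion would give
\[
 N\ge kM\Bigl(1-\frac{kw}{32}\Bigr)>\frac{2M}w\ge N.
\]
Hence $|\mathcal C|\le5/w$.

\textbf{2. The list covers the support.}
Take a maximal subset of $\MM_0$ with pairwise distances greater than $2r$. It has at most $1/w$ points. By the Chernoff bound, except with probability $\beta/4$, the ball of radius $r$ about each of them contains at least $M$ clean training points. Given which indices fall in one such ball, the noise vectors of the first $M$ are i.i.d. Apply the inequality above with $\epsilon=w/64$ and $\eta=w\beta/4$. Except with a further probability $\beta/4$, every point of the subset is a candidate. Some $z\in\mathcal C$ then satisfies $\|x-z\|\le2r+2\tau$.

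\textbf{3. The nearest point is accurate.}
Condition on the training data. Except with probability $5\beta/64$, the target noise satisfies $\ip Z{z'-z}\le t\|z'-z\|$ for all $z'\in\mathcal C$. The inequality $\|Y-\hat X\|\le\|Y-z\|$ then gives
\[
 \|\hat X-z\|^2\le2\ip{Y-z}{\hat X-z}\le2(\|x-z\|+t)\|\hat X-z\|.
\]
Thus $\|\hat X-x\|\le3\|x-z\|+2t\le C(r+t)$. \qed

\section{Lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}. When the laws are known, the training data carry no information about the target. A uniform measure on $k$ points of diameter at most $k^{-1/d}$ gives mass at least $\min(1,r^d)$ to each ball of radius $r$ about one of its points. It therefore satisfies \eqref{eq:mass}.

(a) Let $s=\lfloor\frac d2\log_2(1/\sigma)\rfloor$, and let $X$ be uniform on $\{0,\sigma\}^s\times\{0\}^{n-s}$. For small $\sigma$, the diameter is $\sigma\sqrt s\le\sqrt\sigma\le2^{-s/d}$. For both noise laws, $Z_j$ and $Z_j+\sigma$ are within $1/2$ in total variation. The best guess of $X_j$ from $Y_j$ is thus wrong with probability at least $1/4$. Given $Y$, the $X_j$ are independent, and the conditional law of $X_j$ depends only on $Y_j$. Round the first $s$ coordinates of any estimator to $\{0,\sigma\}$. The number of wrong coordinates then stochastically dominates a $\mathrm{Bin}(s,1/4)$ variable. For small $\sigma$ it is at least $s/8$ with probability at least $1/2$, and each wrong coordinate contributes at least $\sigma^2/4$ to the squared error.

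(b) Let $h=c'\sigma^{q/(q+d)}$, $k=\lfloor(2h)^{-d}\rfloor$ and $p=4/k$, with $c'=c'(d,q)$ to be chosen. For small $\sigma$ we have $16\le k\le n$. Let $X=he_I$, with $I$ uniform on $\{1,\dots,k\}$. Let $Z_j=h(B_j-p)$ for $j\le k$, where the $B_j$ are independent Bernoulli$(p)$ variables, and let $Z_j=0$ for $j>k$. Rosenthal's inequality \cite{Rosenthal} bounds the $q$th absolute moment of a sum of independent centered variables by a constant $C(q)$ times the sum of their $q$th absolute moments plus the variance to the power $q/2$. For unit $u$ it gives
\[
 \E|\ip uZ|^q\le C(q)\,h^q(p+p^{q/2})\le C(d,q)\,h^{q+d}\le\sigma^q
\]
when $c'$ is small enough.

Observing $Y$ amounts to observing $e_I+(B_j)_{j\le k}$. If $B_I=0$, this vector has entries in $\{0,1\}$, and $I$ is conditionally uniform on its nonzero positions. So $I$ can be identified with probability at most
\[
 p+\E\frac1{1+\mathrm{Bin}(k-1,p)}\le p+\frac1{kp}\le\frac12.
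\]
An estimate within $h/2$ of $X$ identifies $I$, which proves the claim. \qed

\end{document}
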